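# Classical and two-price equilibria in a hybrid stochastic differential reinsurance and investment game with bounded memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study feedback equilibria of the game of Bai, Zhou, Xiao, Gao and Zhong, in which a reinsurer posts one premium, between a floor and a cap, to competing insurers with exponential utility. The stock is a geometric Brownian motion, and no relation among the memory parameters is imposed. We show that the HJB system can have a backward parabolic component, and we derive three consequences.

First, an explicit matrix governs interior equilibria driven by the reinsurer's wealth. If it is stable, a classical equilibrium survives small smooth changes of the reinsurer's exponential utility. If it is unstable and nondegenerate, a classical equilibrium requires a real analytic utility.

Second, we construct exact equilibria in which the premium takes only its two extreme values. With one insurer and no stock, they exist on every horizon for every utility with smooth risk aversion bounded above and away from zero, provided the price band contains the corresponding exponential prices and stays below the price at which demand vanishes. With competing insurers and a stock, they exist under a spectral condition, for narrow bands and nearly exponential utilities.

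Third, with two insurers and exponential utilities, almost every market in which the initial optimal price is unique and both insurers buy cover has a continuum of equilibria with distinct values.

## 1 Introduction

A reinsurance premium is set by a seller who anticipates the buyers' response. Chen and Shen (2018) described this by a stochastic Stackelberg differential game, which they formulated for general utilities and solved for exponential ones. Bensoussan et al. (2014) modelled competition between insurers through relative performance. Bai et al. (2019) joined the two games and added bounded memory. They found an explicit equilibrium and used it to study the effects of competition and memory on the premium.

Hu and Kong (2026a, b) have since treated many insurers and differentiated premiums, with exponential utilities and constant strategies. Their equilibria can be multiple because the reinsurer may have several optimal choices. Lü et al. (2026) study feedback Stackelberg equilibria with controlled diffusion in the linear-quadratic case. For a related investment game, Lacker and Zariphopoulou (2019) asked whether wealth-dependent equilibria exist.

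Two basic questions about the reinsurance game remain. Under exponential utility the explicit premium ignores the reinsurer's capital, so it cannot react to losses. Is there an equilibrium when capital matters? And in the exponential case, is the explicit equilibrium the only one?

The usual parabolic theory does not settle these questions. The players control volatility, so the equation of each contains the second derivatives of the others. The matrix of these terms can have a negative eigenvalue even though every player's own problem is strictly concave. Our contributions are as follows.

(1) We give a spectral criterion for classical interior equilibria driven by the wealth of a non-exponential reinsurer (Theorem 1). A market with one insurer is unstable unless the Sharpe ratio reaches an explicit threshold. Two identical insurers are stable under mild rivalry and can be unstable under strong rivalry (Corollary 1).

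(2) We construct exact equilibria in cases where classical ones do not exist. The premium alternates between the cap (a hard market) and the floor (a soft market) according to an explicit function of the reinsurer's wealth. Theorem 2 treats one insurer without a stock and needs no smallness of the horizon or of the departure from exponential utility. Theorem 3 treats the hybrid game under a spectral condition, for narrow bands and nearly exponential utilities.

(3) For almost all parameters in Cases (8)–(10) of Bai et al., with a lognormal stock and a unique optimal price at time zero, the explicit equilibrium is one of a continuum (Theorem 4). Here the band, the horizon and the memory need not be small.

Several ideas come from elsewhere. Bressan and Shen (2004) showed that the first-order systems of deterministic games can be ill posed. Multiplicity for forward-backward parabolic equations goes back to Höllig (1983), and Theorem 4 uses convex integration in the spirit of Zhang (2006). The analyticity proof uses the parameter trick of Angenent (1990), localized as in Escher et al. (2003). Our linear estimate is related to those of Dong (2012) for laminates, and is proved by the scaling method of Simon (1997).

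Section 2 sets up the game. Section 3 states the results, the verification theorem and special cases. Section 4 measures the size of the effects, and Section 5 concludes. The proofs are in the appendices.

## 2 Model setup

### 2.1 Dynamics of the surplus processes and financial assets

Player $0$ is the reinsurer and players $1,\dots,n$ are insurers. Insurer $i$ has expected claim rate $a_i$, expected profit rate $\bar a_i$ and claim noise $\sigma_iW_i$. The covariance matrix $\Sigma=(\rho_{ij}\sigma_i\sigma_j)$ is positive definite with nonnegative entries.

The reinsurer posts a price $p\in[\underline p(t),\bar p(t)]$. The bounds are Lipschitz, with $\max_i a_i<\underline p<\bar p$. Insurer $i$ cedes the proportion $u_i\in[0,1]$.

The interest rate is $r_0$. The stock is a geometric Brownian motion with volatility $\sigma>0$ and Sharpe ratio $\nu$, driven by an independent Brownian motion $W$. Player $m$ holds the amount $b_m\in\mathbb R$ in it. The gains from business are

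$$
\begin{aligned}
dG_0&=\sum_i u_i\big[(p-a_i)dt+\sigma_idW_i\big]+b_0\sigma(\nu\,dt+dW),\\
dG_i&=\bar a_i\,dt+\sigma_idW_i-u_i\big[(p-a_i)dt+\sigma_idW_i\big]+b_i\sigma(\nu\,dt+dW).
\end{aligned}
$$

In the model *without a stock*, $b\equiv0$.

### 2.2 Wealth processes with delay

Let $Y_m(t)=\int_{-d_m}^0e^{\alpha_ms}X_m(t+s)ds$. For constants $B_m,C_m,\eta_m\ge0$, wealth follows

$$dX_m=\big[(r_0-B_m-C_m)X_m+B_mY_m+C_mX_m(t-d_m)\big]dt+dG_m,$$

and performance is measured by $X_m(T)+\eta_mY_m(T)$.

Let $R_m$ solve the homogeneous equation, with $R_m(0)=1$ and $R_m=0$ on $(-\infty,0)$. Put

$$\varphi_m(t)=R_m(T-t)+\eta_m\int_{-d_m}^0e^{\alpha_ms}R_m(T-t+s)\,ds .$$

This weight is positive and Lipschitz on $[0,T]$, and $\varphi_m(T)=1$.

Define the *projected wealth* $x_m(t)$ as the performance that would result if $G_m$ were frozen after $t$. It is a linear functional of the wealth path on $[t-d_m,t]$. Variation of constants gives

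$$dx_m=\varphi_m\,dG_m,\qquad x_m(T)=X_m(T)+\eta_mY_m(T).$$

Under the parameter relations of Bai et al., $x_m=\varphi_m(X_m+\eta_mY_m)$. We do not need those relations.

The state is $x=(x_0,\dots,x_n,x_S)$, where $x_S=\nu t+W(t)$ is a function of time and the stock price.

### 2.3 The hybrid game problem

Let $\ell_0\cdot x=x_0$ and $\ell_i\cdot x=x_i-\sum_jk_{ij}x_j$. The matrix $(k_{ij})$ is nonnegative, with zero diagonal and spectral radius below one. Let $\gamma_0,\dots,\gamma_n>0$. Insurer $i$ maximizes $E[-e^{-\gamma_i\ell_i\cdot x(T)}]$. The reinsurer maximizes $E[U_0(x_0(T))]$, where

$$U_0(x)=-e^{-\gamma_0(x+\psi(x))},\qquad \mathcal A=-U_0''/U_0'.$$

The exponential case is $\psi=0$.

We consider strategies that depend on time and on an *index* $y=\xi\cdot x$, with $\xi$ constant. If $\psi\not\equiv0$, we take $\xi=e_0$, so that $y=x_0$ is the only payoff-relevant state. The value functions have the form

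$$V_m=-\exp\{-\gamma_m(\ell_m\cdot x+g_m(t,y))\}.$$

Let $\mu$ and $\Lambda$ be the drift and covariance matrix of $x$ under the actions $(p,u,b)$. For $z,w\in\mathbb R^{n+1}$, the *stage game* at $(t,z,w)$ has payoffs

$$H_m=(\ell_m+z_m\xi)\cdot\mu-\frac{\gamma_m}{2}|\ell_m+z_m\xi|_\Lambda^2+\frac{w_m}{2}|\xi|_\Lambda^2,\tag{2.1}$$

where $|\zeta|_\Lambda^2=\zeta^\top\Lambda\zeta$. A stage equilibrium consists of a Nash equilibrium of the insurers for every $(p,b_0)$, together with an optimal $(p,b_0)$ against these responses.

**Definition 1.** An *equilibrium* consists of a function $g$, bounded Borel functions $h,w$ on $[0,T]\times\mathbb R$, and Borel decision rules, such that:

1. $g(t,y)=\psi(y)e_0+\int_t^Th(s,y)\,ds$, the function $h$ is continuous in $y$, $g_y$ is bounded, and $g_{yy}=w$ in distributions;
2. at every $(t,y)$ the rules form a stage equilibrium at $(t,g_y,w)$ with payoff vector $h$;
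3. the rule for $b_0$ is bounded, and the insurers' investments are bounded when $b_0$ is bounded.

The equilibrium is *classical* on a set if $g$ belongs there to a parabolic Hölder space $C^{2+\beta}$, for some $\beta\in(0,1)$.

This is the feedback Stackelberg–Nash notion (Başar and Haurie, 1984). It is the notion that Bai et al. compute by pointwise optimization in their HJB equations. Theorem 5 shows that no player gains by deviating.

## 3 Solution to the hybrid game

### 3.1 Equilibrium strategy and value functions

For $\psi=0$, the stage equilibrium at $z=w=0$ gives the *explicit equilibrium* $(p^*,u^*,b^*)$, whose function $g^*$ depends on time only.

Suppose that $p^*(t)$ is the unique optimal price and that $u^*(t)\in(0,1)^n$. We call $t$ *interior* if $p^*(t)$ lies strictly inside the band. We call $t$ *regular* if it is interior, or if $p^*(t)$ is a bound at which the reinsurer's payoff has nonzero slope.

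**Lemma 1.** *Near a regular time and near $z=w=0$, the stage equilibrium is unique. Its payoff vector $\mathcal H(t,z,w)$ is a rational function of $z$, $w$, the weights and the price bounds.*

**Proof.** See Appendix A.

Locally, the HJB system is therefore $-g_t=\mathcal H(t,g_y,g_{yy})$. Define

$$M(t)=\partial_w\mathcal H(t,0,0).$$

Let $M^\circ(t)$ be the same Jacobian with the price frozen at $p^*(t)$. Call a matrix *stable* if all its eigenvalues have positive real part. The contrasting condition is:

**(U)** $M$ has no eigenvalue on the imaginary axis, and $e_0$ is not in the spectral subspace of the eigenvalues with positive real part.

**Theorem 1.** *Let $\xi=e_0$, with or without a stock.*

*(i) Suppose that every $t$ is interior and every $M(t)$ is stable. If $\psi$ is small enough in $C^{2+\beta}(\mathbb R)$, there is a classical equilibrium. It is unique in a $C^{2+\beta}$ neighbourhood of $g^*$.*

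*(ii) Let $U_0\in C^2$, $U_0'>0$ and $\mathcal A(\bar x)>0$. Suppose that, with $\mathcal A(\bar x)$ in place of $\gamma_0$, the time $T$ is interior and $M(T)$ satisfies (U). If some equilibrium is classical near $(T,\bar x)$, then $U_0$ is real analytic near $\bar x$.*

**Proof.** See Appendix B.

**Remark 1.** The hypotheses of (ii) are open conditions. When they hold for an exponential utility, every nonzero, compactly supported and $C^2$-small $\psi$ destroys all classical equilibria. Memory does not change this conclusion, because $\varphi_m(T)=1$.

We turn to equilibria that are not classical. Write $\{\cdot\}$ for the fractional part. For $N\ge1$ and $\theta\in C^2([0,T];(0,1))$, define the *two-price rule*

$$
p_N(t,x_0)=\begin{cases}\bar p(t),&\text{if }t<T\text{ and }\ \Big\{\dfrac{N\sinh x_0}{(T-t)^2}\Big\}<\theta(t),\\[2mm] \underline p(t),&\text{otherwise.}\end{cases}\tag{3.1}
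$$

For $n=1$, put

$$c=\gamma_1\sigma_1^2\varphi_1,\qquad \kappa_+=a_1+c-\bar p,\qquad \kappa_-=a_1+c-\underline p,\qquad \kappa^*(t,A)=\frac{c^2}{2c+\sigma_1^2\varphi_0A}.$$

In the explicit equilibrium, demand vanishes at the price $a_1+c$. An unconstrained exponential reinsurer with risk aversion $A$ charges $a_1+c-\kappa^*(t,A)$. Write $\langle\kappa^j\rangle=\theta\kappa_+^j+(1-\theta)\kappa_-^j$.

**Theorem 2.** *Let $n=1$, without a stock. Let $U_0'>0$, let $\mathcal A$ be bounded together with its first two derivatives, and let $\inf\mathcal A>0$. Suppose that*

$$0<\kappa_+(t)<\kappa^*(t,A)<\kappa_-(t)\qquad\text{for all }t\in[0,T],\ A\in[\inf\mathcal A,\sup\mathcal A].$$

*Then the functions $\theta$ that satisfy, for all such $t$ and $A$,*

$$\frac1{\kappa_-}<\frac{2\langle\kappa\rangle}{\langle\kappa^2\rangle}-\frac1{\kappa^*(t,A)}<\frac1{\kappa_+},\qquad \langle\kappa^2\rangle<c\,\kappa_+ \tag{3.2}$$

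*form a nonempty open set. For each of them and all large $N$, the rule (3.1) is the price rule of an equilibrium. As $N\to\infty$:*

- *the ceded proportion tends to $\langle\kappa^2\rangle/(c\kappa_+)$ at the cap and to $\langle\kappa^2\rangle/(c\kappa_-)$ at the floor;*
- *the insurer's certainty-equivalent gain over no reinsurance tends to $\int_t^T\varphi_1\langle\kappa^2\rangle/(2c)\,ds$;*
- *the reinsurer's value tends to $\bar V=E[U_0(x_0+Z_t)]$, where $Z_t$ is normal with*

$$EZ_t=\int_t^T\varphi_0\Big(\langle\kappa\rangle-\frac{\langle\kappa^2\rangle}{c}\Big)ds,\qquad \operatorname{Var}Z_t=\int_t^T\frac{\sigma_1^2\varphi_0^2\langle\kappa^2\rangle}{c^2}\,ds.$$

**Theorem 3.** *Let $\xi=e_0$, with any number of insurers and with a stock. Suppose that every $t$ is interior, $M^\circ(t)$ is stable and $\det M(t)<0$. Replace the band by $[p^*(t)-\varepsilon,p^*(t)+\varepsilon]$.*

*If $\varepsilon>0$ is small enough, $\|\psi\|_{C^{2+\beta}}\le\varepsilon^2$, and $\theta$ is a constant with $|\theta-\frac12|\le\varepsilon$, then (3.1) is the price rule of an equilibrium for all large $N$.*

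**Proof of Theorems 2 and 3.** See Appendix C.

**Remark 2.** These equilibria are exact for finite $N$. Future prices depend on the reinsurer's wealth, and the insurers control its volatility. In Theorem 2, the insurer gains from that volatility in a hard market and therefore buys more cover, which makes the cap optimal for the reinsurer. In a soft market the incentives are reversed.

The last result concerns the original exponential game.

**Theorem 4.** *Let $n=2$ and $\psi=0$, with a stock. Fix $T$, the financial market and the memory parameters. There is a nonzero polynomial in*

$$(\gamma_0,\gamma_1,\gamma_2,k_{12},k_{21},\sigma_1,\sigma_2,\rho_{12},a_1,a_2,\underline p(0),\bar p(0))$$

*with the following property. If it does not vanish and $t=0$ is regular, then for every initial state there is a continuum of equilibria whose value vectors at that state are distinct.*

**Proof.** See Appendix D.

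The equilibria of Theorem 4 use an index built from the three projected wealths and the stock price. They are close to the explicit equilibrium and agree with it after a short initial period. Those of Theorem 2 can be far from it, as Section 4 shows.

### 3.2 Verification theorem

**Theorem 5.** *Consider an equilibrium and any initial time and state. Along every weak solution of the closed-loop dynamics, player $m$ has expected utility $V_m$.*

*If player $m$ alone changes to progressively measurable actions with bounded investment, then its expected utility along any resulting weak solution is at most $V_m$.*

*For the equilibria constructed in Theorems 1–4, the closed-loop dynamics have weak solutions.*

**Proof.** See Appendix E.

### 3.3 Special cases

Here $\xi=e_0$, the time is interior, and all weights equal one, as they always do at $T$. Appendix A gives

$$M=M^R+\frac{\nu^2}{2\gamma_0^2}I,$$

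where $M^R$ is the matrix of the model without a stock.

**Corollary 1.** *(a) Let $n=1$ and $u=\gamma_1/(2\gamma_1+\gamma_0)$. Then (U) holds if*

$$\nu^2/\gamma_0^2<\sigma_1^2u^2\big(\sqrt{1+4u^2}-2u\big),$$

*and $M$ is stable under the reverse strict inequality. Without a stock, (U) always holds.*

*(b) Take two identical insurers with rivalry $k\in(0,1)$ and correlation $\rho$. Put*

$$u=\frac{\gamma_1(1-k\rho)}{2\gamma_1(1-k\rho)+\gamma_0(1+\rho)}.$$

*Then $M$ is stable if*

$$\frac{\nu^2}{\gamma_0^2}>2(1+\rho)\sigma_1^2u^2\Big[\frac{1-u}{u}\cdot\frac{k(1+k)(1-\rho)}{1+k\rho}-1\Big].$$

*Under the reverse strict inequality, (U) holds for almost all nearby markets.*

**Proof.** See Appendix F.

Thus, in the setting of Theorem 2, a non-analytic utility admits no classical equilibrium, but it admits a continuum of two-price equilibria.

**Example 1.** Let $n=2$, $a_1=a_2$, $(\sigma_1,\sigma_2)=(3,1)$ and $(\gamma_1,\gamma_2)=(\frac16,3)$. Take the limiting values $\gamma_0=k_{ij}=\rho_{12}=0$. At $z=0$,

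$$u_i=\frac{\gamma_i\sigma_i^2-(p-a_i)}{(\gamma_i-w_i)\sigma_i^2},$$

and the reinsurer maximizes $\sum_i[(p-a_i)u_i+\frac12w_0\sigma_i^2u_i^2]$. At $w=0$ this gives $p-a_1=1$, $u=(\frac13,\frac23)$ and $\nabla_wp=(-\frac{10}9,-1,\frac1{18})$. By the envelope theorem,

$$54M^R=\begin{pmatrix}39&108&12\\20&57&-1\\40&36&37\end{pmatrix}.$$

The eigenvalues are $99$, $-5$ and $39$, with eigenvectors $(11,5,10)$, $(-3,1,2)$ and $(27,-20,180)$. Also $26e_0=(11,5,10)-5(-3,1,2)$. With the price frozen, the matrix is triangular with diagonal entries $39$.

By continuity, (U) and the spectral hypotheses of Theorem 3 hold together on an open set of markets in which $\gamma_0$, $k_{ij}$, $\rho_{12}$ and $\nu/\gamma_0$ are small and positive.

## 4 Sensitivity analysis

We compare the equilibria of Theorem 2 in an exponential market. Take unit weights, $\gamma_0=\gamma_1=\sigma_1=1$ and $p-a_1\in[\frac14,\frac34]$. The explicit loading is $\frac23$, so neither bound binds. Condition (3.2) becomes $\frac{45}{56}<\theta<\frac{39}{40}$. The table gives the limits as $N\to\infty$. Gains are certainty equivalents per unit time.

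| Equilibrium | Ceded at cap | Ceded at floor | Reinsurer's gain | Insurer's gain |
|---|---|---|---|---|
| Explicit ($u=1/3$) | – | – | 1/6 | 1/18 |
| $\theta\downarrow45/56$ | 9/14 | 3/14 | 3/28 | 9/112 |
| $\theta=9/10$ | 9/20 | 3/20 | 21/160 | 9/160 |
| $\theta\uparrow39/40$ | 3/10 | 1/10 | 3/20 | 3/80 |

The insurer's gain ranges from about 68% to 145% of its explicit value. The reinsurer's gain ranges from about 64% to 90%.

Now let the cap rise towards $a_1+1$, and take $\theta=\kappa_-^2/(\kappa_+^2+\kappa_-^2)$. Both gains then tend to zero, while the explicit equilibrium does not change.

## 5 Conclusion

The main findings, each under the hypotheses stated above, are as follows.

(1) Whether the classical equilibrium extends beyond exponential utility depends on the number of insurers, their rivalry and the Sharpe ratio.

(2) Where it does not extend, an equilibrium can still exist in the form of alternating hard and soft markets.

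(3) Even with exponential utilities, comparative statics of the explicit formula generically describe one equilibrium among many.

We have not treated the CEV stock with nonzero elasticity or non-exponential insurers. Existence for a non-exponential reinsurer also remains open in unstable markets with several insurers, when the band is wide or $M^\circ$ is not stable.

## References

Angenent, S. (1990). Nonlinear analytic semiflows. *Proc. Roy. Soc. Edinburgh A* 115.

Bai, Y., Zhou, Z., Xiao, H., Gao, R., Zhong, F. (2019). A hybrid stochastic differential reinsurance and investment game with bounded memory. arXiv:1910.09834.

Başar, T., Haurie, A. (1984). Feedback equilibria in differential games with structural and modal uncertainties. *Advances in Large Scale Systems* 1.

Bensoussan, A., Siu, C. C., Yam, S. C. P., Yang, H. (2014). A class of non-zero-sum stochastic differential investment and reinsurance games. *Automatica* 50.

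Bressan, A., Shen, W. (2004). Semi-cooperative strategies for differential games. *Int. J. Game Theory* 32.

Chen, L., Shen, Y. (2018). On a new paradigm of optimal reinsurance: a stochastic Stackelberg differential game between an insurer and a reinsurer. *ASTIN Bulletin* 48.

Dong, H. (2012). Gradient estimates for parabolic and elliptic systems from linear laminates. *Arch. Ration. Mech. Anal.* 205.

Escher, J., Prüss, J., Simonett, G. (2003). A new approach to the regularity of solutions for parabolic equations. In *Evolution Equations*. Dekker.

Höllig, K. (1983). Existence of infinitely many solutions for a forward backward heat equation. *Trans. Amer. Math. Soc.* 278.

Hu, R., Kong, B. (2026a). Endogenous reinsurance pricing in large competitive insurance markets: finite-player and mean field analysis. arXiv:2606.27150.

Hu, R., Kong, B. (2026b). Optimal reinsurance premium differentiation with endogenous classification among competing insurers. arXiv:2612.04902.

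Krylov, N. V. (1980). *Controlled Diffusion Processes*. Springer.

Lacker, D., Zariphopoulou, T. (2019). Mean field and $n$-agent games for optimal investment under relative performance criteria. *Math. Finance* 29.

Ladyzhenskaya, O. A., Solonnikov, V. A., Ural'tseva, N. N. (1968). *Linear and Quasi-linear Equations of Parabolic Type*. AMS.

Lü, Q., Ma, B., Wang, H. (2026). Stackelberg stochastic linear-quadratic differential games: a closed-loop equilibrium approach. arXiv:2604.22317.

Simon, L. (1997). Schauder estimates by scaling. *Calc. Var. PDE* 5.

Zhang, K. (2006). Existence of infinitely many solutions for the one-dimensional Perona–Malik model. *Calc. Var. PDE* 26.

## Appendix A. Proof of Lemma 1

Dividing $H_m$, $z_m$ and $w_m$ by $\varphi_m$ gives the stage game with unit weights and parameters $\gamma_m\varphi_m$, $k_{ij}\varphi_j/\varphi_i$ and $\xi_m\varphi_m$. We may therefore assume unit weights at any fixed time. Since $W$ is independent of the claims, (2.1) is the sum of a part in $(p,u)$ and a part in $b$.

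**Reinsurance.** At $z=w=0$, this part is a quadratic polynomial $f_m(p,u)$, with

$$\partial_{u_i}f_i=a_i-p+(\Gamma(\mathbf 1-u))_i,\qquad \Gamma_{ij}=\gamma_i\Sigma_{ij}(\delta_{ij}-k_{ij}).\tag{A.1}$$

The best-response map is an affine map followed by projection onto $[0,1]^n$. Its matrix is diagonally similar to $(k_{ij}\rho_{ij})$, which has spectral radius below one. Hence $\Gamma^{-1}$ has nonnegative entries, and the map contracts a weighted maximum norm.

The contraction persists for small $(z,w)$. So the insurers' response is unique and continuous for all prices in the band.

Since $p^*$ is the unique maximizer, the perturbed maximizers lie near $p^*$. There the response is affine in $p$ and the reinsurer's payoff is quadratic. At an interior time it is strictly concave, and the first-order condition determines $p$. At any other regular time, the price stays at the bound.

**Investment.** The insurers' first-order conditions form a linear system, which is invertible at $z=w=0$. Their payoffs are strictly concave in their own actions, and so is the reinsurer's reduced payoff. These properties persist for small $(z,w)$.

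All equilibrium actions are thus obtained by solving linear equations, which proves the lemma. ∎

We record an expansion for later use. At $z=0$, the investment part is

$$\frac{\nu^2}{2\gamma_m}-\frac{\gamma_m}2j_m^2+\frac{w_m}2\varsigma^2,\qquad j_m=\sigma\,\ell_m\cdot b-\frac\nu{\gamma_m}.$$

Here $\varsigma=\varsigma^*+\xi_0j_0+\sum_i\tilde\xi_ij_i$ is the exposure of $y$ to $W$, and $\tilde\xi$ depends only on $\xi_1,\dots,\xi_n$ and $(k_{ij})$. The first-order conditions give $j_m=w_m\xi_m\varsigma^*/\gamma_m+O(|w|^2)$. With $s=(\varsigma^*)^2/2$, the equilibrium investment payoff is

$$\frac{\nu^2}{2\gamma_m}+s\Big[w_m+2w_m\Big(\frac{\xi_0^2w_0}{\gamma_0}+\sum_i\frac{\tilde\xi_i\xi_iw_i}{\gamma_i}\Big)-\frac{\xi_m^2w_m^2}{\gamma_m}\Big]+O(|w|^3).\tag{A.2}$$

In particular $M=M^R+sI$. For $\xi=e_0$ we have $\varsigma^*=\nu/\gamma_0$. By varying $\xi_S$, we can give $s$ any nonnegative value without changing $M^R$.

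## Appendix B. Proof of Theorem 1

Put $\tau=T-t$. Hölder norms $\|\cdot\|_\alpha$ refer to the distance $|y-y'|+|\tau-\tau'|^{1/2}$. We use the Schauder theorem for parabolic systems (Ladyzhenskaya et al., 1968, Chapter VII).

**(S)** Suppose that $M,C\in C^\alpha$ on a finite time strip, and that the eigenvalues of $M$ have real parts bounded below by a positive constant. Then $v\mapsto(v_\tau-Mv_{yy}-Cv_y,\ v|_{\tau=0})$ is an isomorphism from $C^{2+\alpha}$ onto $C^\alpha\times C^{2+\alpha}(\mathbb R)$.

**(i)** By Lemma 1, the map $g\mapsto(g_\tau-\mathcal H(t,g_y,g_{yy}),\ g|_{\tau=0})$ is smooth near $g^*$ in $C^{2+\beta}$. By (S), its derivative at $g^*$ is invertible. The inverse function theorem gives the claim.

**(ii) Step 1: localization.** When $\xi=e_0$,

$$H_0=(1+z_0)\Big[\mu_0-\tfrac12\Big(\gamma_0(1+z_0)-\frac{w_0}{1+z_0}\Big)\Lambda_{00}\Big].$$

At $(T,\bar x)$ the inner parenthesis equals $\mathcal A(\bar x)$, and $z_i=w_i=0$ for $i\ge1$. So Lemma 1 applies near this point, and $g_\tau=\mathcal H(t,g_y,g_{yy})$ there with $\mathcal H$ rational.

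The Jacobian $M$ at this point is diagonally conjugate to the matrix in the statement, so it satisfies (U). Split $\mathbb R^{n+1}=E^+\oplus E^-$ according to the sign of the real part of the spectrum. Since $e_0^-\ne0$, there is a linear map $J:E^-\to E^+$ with $Je_0^-=e_0^+$.

Fix $\alpha<\beta$ and let

$$\mathcal X=\{v\in C^{2+\alpha}([0,1]\times\mathbb R):\ v^-(1,\cdot)=0,\ \ v^+(0,\cdot)=Jv^-(0,\cdot)\}.$$

The operator $\partial_\tau-M\partial_y^2:\mathcal X\to C^\alpha$ is an isomorphism. Indeed, (S) lets us solve for $v^-$ backward from $\tau=1$, and then for $v^+$ forward from $\tau=0$.

Translate $\bar x$ to $0$, put $\bar z=g_y(0,0)$, and rescale:

$$g^r(\tau,y)=r^{-2}\big[g(r^2\tau,ry)-g(0,0)-ry\bar z\big].$$

On $[0,1]\times[-2,2]$, the function $g^r_{yy}$ tends to a constant in $C^\alpha$ as $r\to0$.

**Step 2: analyticity.** Take a smooth $\chi$ with compact support in $[0,1)\times(-1,1)$ and $\chi(0,0)=1$. Take a smooth $\chi_1(y)$ supported in $(-2,2)$ and equal to one on $[-1,1]$. For small $\lambda$, put

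$$D_y=(1+\lambda\chi_y)^{-1}\partial_y,\qquad D_\tau=\partial_\tau-\lambda\chi_\tau D_y.$$

For $v\in\mathcal X$, write $G=g^r+v$ and define

$$\mathcal F(\lambda,v)=\chi_1\big[D_\tau G-\mathcal H(T-r^2\tau,\ \bar z+rD_yG,\ D_y^2G)\big]+(1-\chi_1)(v_\tau-Mv_{yy}).$$

Since $C^\alpha$ is a Banach algebra and $\mathcal H$ is rational, $\mathcal F$ is analytic near $(0,0)$. As $r\to0$, $D_v\mathcal F(0,0)$ tends to $\partial_\tau-M\partial_y^2$ in operator norm. Fix $r$ so small that it is invertible. The zeros of $\mathcal F$ near $(0,0)$ then form the graph of an analytic function of $\lambda$.

Now let
$$v^\lambda(\tau,y)=g^r(\tau,y+\lambda\chi(\tau,y))-g^r(\tau,y).$$
This function vanishes at $\tau=1$. At $\tau=0$ it is a multiple of $e_0$, because $g_i(0,\cdot)=0$ for $i\ge1$. Hence $v^\lambda\in\mathcal X$.

The chain rule gives $\mathcal F(\lambda,v^\lambda)=0$. Since $\alpha<\beta$, we have $v^\lambda\to0$ in $\mathcal X$ as $\lambda\to0$. Therefore $v_0^\lambda(0,0)=g_0^r(0,\lambda)$ is analytic in $\lambda$. So $\psi$ and $U_0$ are analytic near $\bar x$. ∎

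## Appendix C. Proof of Theorems 2 and 3

Fix $\alpha\in(0,\frac12)$. We work on $\Omega_S=(-\infty,S]\times\mathbb R$ with $S\le T$, and extend coefficients as constants in $\tau<0$. Let $\mathcal W$ consist of the functions that vanish for $\tau\le0$ and have finite norm

$$\|v\|_{\mathcal W}=\|v_\tau\|_\alpha+\|v_{yy}\|_\infty.$$

Standard interpolation gives, for every $\epsilon>0$,

$$\|v_\tau\|_\infty+\|v_y\|_\alpha\le\epsilon\|v\|_{\mathcal W}+C_\epsilon\|v\|_\infty.\tag{C.1}$$

The next estimate is uniform in the number of discontinuities of the coefficients.

**Lemma 2.** *Let $\omega=\Xi_{yy}+\zeta$ be scalar, where $\zeta=0$ for $\tau\le0$. Let $\|\Xi\|_{\mathcal W}$, $\|\zeta\|_\alpha$, $\|B_j\|_\alpha$ and $\|C_j\|_\alpha$ be at most $K$. Suppose that*

$$\langle P(\tau)e,(B_0+\omega B_1)e\rangle\ge|e|^2/K\quad\text{a.e., for all vectors }e,$$

*where $P$ is continuous, symmetric and positive definite. If $f_0,f_1\in C^\alpha$ and $f_0=0$ for $\tau\le0$, then*

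$$\mathcal Lv:=v_{yy}-(B_0+\omega B_1)v_\tau-(C_0+\omega C_1)v_y=f_0+\omega f_1$$

*has a unique solution in $\mathcal W$. It satisfies $\|v\|_{\mathcal W}\le C(\|f_0\|_\alpha+\|f_1\|_\alpha)$, with $C$ depending only on $K,P,\alpha,T$.*

**Proof.** Write $h=v_\tau$. We first claim that

$$[h]_\alpha\le C\big(\|h\|_\infty+\|v_y\|_\alpha+\|f_0\|_\alpha+\|f_1\|_\alpha\big).\tag{C.2}$$

If not, there is a sequence of admissible data and solutions with $[h]_\alpha=1$ along which the parenthesis tends to zero. For each term, choose two points at distance $r$ where the values of $h$ differ by at least $r^\alpha/2$. Necessarily $r\to0$.

Let $(\tau_0,y_0)$ be the later point. For $\tau\le0$, put

$$\tilde F(\tau,y)=r^{-\alpha}\big[F(\tau_0+r^2\tau,y_0+ry)-F(\tau_0,y_0)\big],\qquad \hat\omega(\tau,y)=\omega(\tau_0+r^2\tau,y_0+ry).$$

Set $G_j=B_jh+C_jv_y+f_j$. Differentiating the equation in time gives, in distributions,

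$$\tilde h_{yy}=\partial_\tau(\tilde G_0+\hat\omega\tilde G_1)+G_1(\tau_0,y_0)\,r^{-\alpha}\partial_\tau\hat\omega,\qquad r^{-\alpha}\partial_\tau\hat\omega=\partial_y^2\widetilde{\Xi_\tau}+\partial_\tau\tilde\zeta.$$

The last expression is bounded in distributions, and $G_1(\tau_0,y_0)\to0$. Also $\tilde G_j-B_j(\tau_0,y_0)\tilde h\to0$ locally uniformly.

Along a subsequence, $\hat\omega$ converges weak-* to a function of $y$ alone, and $\tilde h$ converges locally uniformly to a nonconstant function $k$. This limit satisfies

$$[k]_\alpha\le1,\qquad k_{yy}=B(y)k_\tau\quad(\tau<0),$$

where $B$ is bounded and $\langle Pe,Be\rangle\ge|e|^2/K$ for a constant positive definite $P$.

Mollify $k$ in time. Let $\chi$ be a cutoff equal to one on the half-cylinder of radius $R$ and supported in that of radius $2R$. Test the equation with $\chi^4Pk_\tau$, and then with $\chi^2k$. The boundary term at $\tau=0$ has the favourable sign, so

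$$\int\chi^4|k_\tau|^2\le\frac C{R^2}\int\chi^2|k_y|^2,\qquad \int\chi^2|k_y|^2\le C\int\chi^2|k||k_\tau|+\frac C{R^2}\int_{\operatorname{supp}\chi}|k|^2.$$

Hence
$$\int\chi^4|k_\tau|^2\le CR^{-4}\int_{\operatorname{supp}\chi}|k|^2=O(R^{2\alpha-1})\to0.$$
Thus $k_\tau=k_{yy}=0$, and the Hölder bound makes $k$ constant. This contradiction proves (C.2).

Now (C.1), (C.2) and the equation give, on every $\Omega_S$,

$$\|v\|_{\mathcal W}\le C(\|f_0\|_\alpha+\|f_1\|_\alpha+\|v\|_\infty).$$

Since $\|v\|_{L^\infty(\Omega_S)}\le\int_0^S\|v\|_{\mathcal W(\Omega_s)}ds$, Gronwall's inequality gives the estimate and uniqueness.

For existence, mollify $\omega$ using past values only. For small mollification radius, the hypotheses hold with $2K$. By (S) there is a solution with zero initial data. Its time derivative vanishes at $\tau=0$, so it lies in $\mathcal W$. The uniform estimate and the Arzelà–Ascoli theorem let us pass to the limit. ∎

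**Lemma 3.** *Let $\bar g|_{\tau=0}=\psi e_0$ and $\bar g_y,\bar g_\tau\in C^\beta$. Let $\Psi_\pm(t,z,h)$ be defined on a uniform neighbourhood of the values of $(t,\bar g_y,\bar g_\tau)$. Suppose that they and their $(z,h)$-derivatives up to order three are bounded and Lipschitz, and that:*

1. *the stage game at $(t,z,\Psi_+)$ has an equilibrium with price $\bar p$ and payoffs $h$, and the same holds for $\Psi_-$ and $\underline p$, with Borel rules bounded as in Definition 1;*
2. *$\langle P(\tau)e,\partial_h\Psi_\pm e\rangle\ge|e|^2/K$, with $P$ as in Lemma 2;*
3. *$\bar g_{yy}=\theta\Psi_++(1-\theta)\Psi_-$ at $(t,\bar g_y,\bar g_\tau)$.*

*Then (3.1) is an equilibrium price rule for large $N$. Moreover, $g-\bar g$ and its first derivatives tend to zero uniformly as $N\to\infty$.*

**Proof.** Take $\alpha<\min(\beta,\frac12)$. For $\tau>0$, put

$$\Phi=\frac{N\sinh y}{\tau^2},\qquad \varrho=\frac1{\Phi_y}\le\frac{\tau^2}N,\qquad \omega=\mathbf 1_{\{\Phi\}<\theta}-\theta.$$

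Let $\mathsf b$ be a periodic $C^{1,1}$ function with $\mathsf b''(s)=\{s\}-\frac12$. Put $q(\theta,s)=\mathsf b(s-\theta)-\mathsf b(s)$, so that $q_{ss}(\theta,\Phi)=\omega$. Then $\omega=\Xi_{yy}+\zeta$, where

$$\Xi=\varrho^2q(\theta,\Phi),\qquad \zeta=-3\varrho_yq_s-(\varrho^2)_{yy}\,q.$$

Extend $\omega$, $\Xi$ and $\zeta$ by zero to $\tau\le0$.

We have $|\varrho_y|\le\varrho$ and $|\Phi_\tau|\le2/(\tau\varrho)$. Differentiation then shows that each $F\in\{\Xi,\Xi_y,\Xi_\tau,\zeta\}$ satisfies

$$|F|\le C\tau/N,\qquad |F_y|\le C/\tau,\qquad |F_\tau|\le C/\tau^2.$$

Consider two points at distance $r$, with later time $\tau$. The increment of $F$ is at most $C\tau/N$. It is also at most $Cr/\tau$: use the derivative bounds if $r$ is below a small multiple of $\tau^2$, and the first bound otherwise. Taking the geometric mean gives

$$\|F\|_{1/2}\le CN^{-1/2}.\tag{C.3}$$

By hypothesis 1, it suffices to solve

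$$g_{yy}=\theta\Psi_++(1-\theta)\Psi_-+\omega(\Psi_+-\Psi_-),$$

with $\Psi_\pm$ evaluated at $(t,g_y,g_\tau)$. Put $g=\bar g+v$ and linearize at $\bar g$. The equation becomes

$$\mathcal Lv=\omega f+R_0(v)+\omega R_1(v),\qquad f=(\Psi_+-\Psi_-)(t,\bar g_y,\bar g_\tau)\in C^\beta.$$

By hypothesis 2, Lemma 2 applies to $\mathcal L$ uniformly in $N$. Put $\|v\|_*=\|v_\tau\|_\alpha+\|v_y\|_\alpha$. The remainders vanish for $\tau\le0$ and at $v=0$. For small $v,v'$ they satisfy

$$\|R_j(v)-R_j(v')\|_\alpha\le C(\|v\|_*+\|v'\|_*)\|v-v'\|_*.$$

Let $f^\epsilon$ be a mollification of $f$. By (C.3),
$$\mathcal L(\Xi f^\epsilon)=\omega f^\epsilon+f_0+\omega f_1,$$
where $\|f_0\|_\alpha$, $\|f_1\|_\alpha$ and $\|\Xi f^\epsilon\|_*$ are at most $C_\epsilon N^{-1/2}$. Lemma 2 yields

$$\|\mathcal L^{-1}(\omega f)\|_*\le C\|f-f^\epsilon\|_\alpha+C_\epsilon N^{-1/2}.$$

Since $\alpha<\beta$, the left side tends to zero as $N\to\infty$. The contraction principle now gives a solution with $\|v\|_*\to0$. ∎

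### Proof of Theorem 2

**Step 1: the stage game.** Put $\kappa=a_1+c-p$, $s_0=\varphi_0(1+z_0)$ and $s_1=\varphi_1-z_1\varphi_0$. We work where $s_0,s_1>0$. Formula (2.1) reads

$$H_1=H_1^\circ+s_1\big(\kappa u-\tfrac12Du^2\big),\qquad H_0=s_0\big((c-\kappa)u-\tfrac12Lu^2\big).$$

Here $H_1^\circ(t)$ is the payoff without reinsurance, and

$$D=\sigma_1^2\Big(\gamma_1s_1-\frac{\varphi_0^2w_1}{s_1}\Big),\qquad L=\sigma_1^2\Big(\gamma_0s_0-\frac{\varphi_0^2w_0}{s_0}\Big).$$

Given $(z,h)$, let $\lambda_0=h_0/s_0$ and $\lambda_1=(h_1-H_1^\circ)/s_1$, and assume $0<2\lambda_1<\kappa_+$. For $\kappa=\kappa_\pm$, define $w=\Psi_\pm$ by

$$D=\frac{\kappa^2}{2\lambda_1},\qquad L=\frac{c\kappa}{\lambda_1}-\frac{(2\lambda_1+\lambda_0)\kappa^2}{2\lambda_1^2}.\tag{C.4}$$

The insurer's response to this price is $u=\kappa/D=2\lambda_1/\kappa\in(0,1)$, and the resulting payoffs are $h$.

The matrix $\partial_h\Psi_\pm$ is triangular, with both diagonal entries equal to $2/(\sigma_1\varphi_0u)^2$. On compact sets, a constant diagonal $P$ therefore gives hypothesis 2 of Lemma 3.

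**Step 2: the reinsurer's incentives.** Another price $\kappa'$ induces $u'=\min(1,\kappa'/D)$. It gives $H_0/s_0\le\Pi(u')$, where

$$\Pi(u')=cu'-\tfrac12(2D+L)u'^2,\qquad \Pi(u)=\lambda_0,\qquad u\Pi'(u)=2\lambda_0-cu.$$

The derivative $\Pi'$ is affine, and $\Pi'(0)>0$.

At the cap, all deviations have $u'\ge u$, so none is profitable if $\Pi'(u)<0$. At the floor, all deviations have $0<u'\le u$, so none is profitable if $\Pi'(u)>0$. Hence hypothesis 1 holds wherever

$$\frac1{\kappa_-}<\frac{\lambda_0}{c\lambda_1}<\frac1{\kappa_+}.\tag{C.5}$$

**Step 3: the averaged system.** Take $\bar g_1$ independent of $y$, and write $\bar V=-e^{-\gamma_0(y+\bar g_0)}$. The values of $D$ and $L$ at $w=\bar g_{yy}$ are $c$ and $\bar L=-\sigma_1^2\varphi_0\bar V_{yy}/\bar V_y$.

Since $(D,L)$ is an invertible affine function of $w$, hypothesis 3 says that these values are the averages of (C.4). That is,

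$$\lambda_1=\frac{\langle\kappa^2\rangle}{2c},\qquad \lambda_0=\langle\kappa\rangle-\frac{\langle\kappa^2\rangle}c-\frac{\bar L\langle\kappa^2\rangle}{2c^2}.\tag{C.6}$$

The first equation defines $\bar g_1$. Because $\lambda_0=\bar V_\tau/(\varphi_0\bar V_y)$, the second is a linear heat equation. It is solved by the function $\bar V$ in the theorem.

The assumptions give $U_0(\infty)=0$ after adding a constant to $U_0$, which does not affect incentives. Then $U_0'(x)=\int_x^\infty\mathcal AU_0'$, so $U_0'$ is comparable to $-U_0$. Also $|U_0^{(j)}|\le C|U_0|$ for $j\le4$. Gaussian averaging preserves these bounds. Therefore $\bar g_y$ and $\bar g_\tau$ are bounded and Lipschitz, and $s_0$ is bounded away from zero.

The ratio $A=-\bar V_{yy}/\bar V_y$ is a weighted average of $\mathcal A$. By (C.6),

$$\frac{\lambda_0}{c\lambda_1}=\frac{2\langle\kappa\rangle}{\langle\kappa^2\rangle}-\frac1{\kappa^*(t,A)}.$$

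So (3.2) gives (C.5) and $2\lambda_1<\kappa_+$, with a uniform margin. Lemma 3 yields the equilibria and the stated limits.

Restoring the nonpositive constant $U_0(\infty)$ to $V_0$ multiplies $H_0$ and $h_0$ by a common factor in $(0,1]$. It therefore preserves the stage equilibria and the bounds in Definition 1.

**Step 4: the choice of $\theta$.** For $\theta=\kappa_-^2/(\kappa_+^2+\kappa_-^2)$,

$$\frac{2\langle\kappa\rangle}{\langle\kappa^2\rangle}=\frac1{\kappa_+}+\frac1{\kappa_-},\qquad \langle\kappa^2\rangle\le\kappa_+\kappa_-<c\kappa_+.$$

Thus (3.2) reduces to $\kappa_+<\kappa^*<\kappa_-$. By compactness, it also holds for all smooth functions uniformly close to this $\theta$. ∎

### Proof of Theorem 3

Let $\mathcal H^p(t,z,w)$ be the payoff vector when the price is frozen at $p$. Since $M^\circ$ is invertible, the equation $\mathcal H^p=h$ has a local solution $w=\Psi(p,t,z,h)$. Put $\Psi_\pm=\Psi(p^*\pm\varepsilon,\cdot)$. For small $\varepsilon$, the solution of the Lyapunov equation for $M^\circ(t)^{-1}$ gives hypothesis 2 of Lemma 3.

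We have
$$\theta\Psi_++(1-\theta)\Psi_-=\Psi(p^*,\cdot)+O(\varepsilon^2),$$
and the same holds for derivatives. As in Theorem 1(i), the inverse function theorem gives a solution $\bar g=g^*+O(\varepsilon^2)$ in $C^{2+\beta}$ of the equation in hypothesis 3.

Let $F=\partial_p\mathcal H_0^p$. At the explicit equilibrium,

$$F=0,\qquad F_p<0,\qquad M=M^\circ-\partial_p\mathcal H^p\,F_w/F_p.$$

By the determinant formula for a rank-one perturbation,

$$\frac d{dp}F\big(p,t,z,\Psi(p,t,z,h)\big)=F_p-F_w(M^\circ)^{-1}\partial_p\mathcal H^p=F_p\,\frac{\det M}{\det M^\circ}>0.$$

Hence $F>0$ at $(p^*+\varepsilon,\Psi_+)$ and $F<0$ at $(p^*-\varepsilon,\Psi_-)$, on a uniform neighbourhood of the values of $(t,\bar g_y,\bar g_\tau)$.

For fixed $(z,w)$, the reinsurer's payoff is concave on the band. So the cap is optimal at $\Psi_+$ and the floor is optimal at $\Psi_-$. This is hypothesis 1, and Lemma 3 applies. ∎

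## Appendix D. Proof of Theorem 4

In Steps 1 and 2 we work at $t=0$, with unit weights as in Appendix A and with $\xi_0=1$. "Generic" means outside the zero set of a nonzero polynomial in the parameters. The interior case and the two boundary cases each give such a polynomial, and we take their product.

**Step 1: a negative eigenvalue.** We show that, generically, some $(\xi_1,\xi_2)$ has the following property:

(∗) $M^R$ has a simple negative eigenvalue, and its other eigenvalues have larger real part.

For $u^\circ$ near $u^*$, take $\xi_i=-u_i^\circ/(1-u_i^\circ)$. At $z=0$, the reinsurance payoffs are

$$f_m(p,u)+\tfrac12w_m|u-u^\circ|^2_{\tilde\Sigma},\qquad \tilde\Sigma_{ij}=\frac{\Sigma_{ij}}{(1-u_i^\circ)(1-u_j^\circ)}.$$

Write $w_F=(w_1,w_2)$, and put $E_{ij}=\partial_{u_j}f_i(p^*,u^*)$ for $i,j\ge1$. Then $E_{ii}=0$. For identical insurers, (A.1) gives

$$E_{12}=E_{21}=\gamma_1\sigma_1^2(1-u_1^*)\,k(1+k)(1-\rho).\tag{D.1}$$

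*Price at a bound.* Take $u^\circ=u^*-\epsilon e$ with $\epsilon>0$. By (A.1), $\partial u/\partial w_F=\epsilon\Gamma^{-1}\operatorname{diag}(\tilde\Sigma e)$. So $M^R/\epsilon$ tends to a matrix with zero first column and lower right block $E\Gamma^{-1}\operatorname{diag}(\tilde\Sigma e)$.

Generically $E_{12}E_{21}\ne0$, by (D.1). We can then choose $e$ so that this block has negative determinant. This gives (∗).

*Interior price.* Let $u^\circ$ be the response at $w=0$ to the price $p^\circ=p^*-\epsilon$. With $x=p-p^\circ$, the response for general $w$ is

$$u=u^\circ+x\,d(w_F),\qquad d(w_F)=-(\Gamma-\operatorname{diag}(w_F)\tilde\Sigma)^{-1}\mathbf 1.$$

At $w=0$, the entries of $d$ and of $\tilde\Sigma d$ are negative. Hence $d'=\Gamma^{-1}\operatorname{diag}(\tilde\Sigma d)$ is invertible.

The payoffs are
$$f_m(p^\circ,u^\circ)+G_mx-\tfrac12D_mx^2,\qquad G=Df(p^\circ,u^\circ)\binom1d .$$
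Only $D_0$ depends on $w_0$, through the term $-w_0|d|_{\tilde\Sigma}^2$. The reinsurer chooses $x=G_0/D_0$ and gains $G_0x/2$. At $w=0$, we have $x=\epsilon$.

Factor the payoff map through $w\mapsto(x,w_F)$. At $w=0$, this first map has determinant $\epsilon|d|^2_{\tilde\Sigma}/D_0$. Put $J=\operatorname{diag}(\frac12,1,1)$. The second map has $x$-derivative $JG+O(\epsilon)$ and $w_F$-derivative $\epsilon J\partial_{w_F}G+O(\epsilon^2)$. Therefore

$$\det M^R=\frac{\epsilon^3|d|^2_{\tilde\Sigma}}{2D_0}\,\det Df(p^*,u^*)\,\det d'+O(\epsilon^4).$$

At $\epsilon=0$, the matrix $M^R$ has rank at most one and trace $\mathsf t=\sum_{i=1}^2G_i\,\partial_{w_i}G_0/D_0$.

For identical insurers with $k>0$, the condition $G_0=0$ gives $\partial_{u_i}f_0>0$, and hence $\partial_{w_i}G_0<0$. Also $G_i=-(1-k)u_i^*+E_{ij}d_j<0$ for $j\neq i$. So in this case

$$\mathsf t>0,\qquad \det Df=2\,\partial_{u_1}f_0\,G_1E_{12}\ne0.$$

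Both quantities are rational in the parameters, so both are generically nonzero.

If $\mathsf t<0$, then (∗) holds at $\epsilon=0$. If $\mathsf t>0$, choose a small $\epsilon$ with $\det M^R<0$. One eigenvalue is near $\mathsf t$. The other two have negative product, so they are real and of opposite signs. Again (∗) holds.

**Step 2: a fold.** Let $\mathcal Q_s$ be the quadratic Taylor term of $w\mapsto\mathcal H(0,0,w)$, with $s$ as in (A.2). It is affine in $s$. By (A.2), $\gamma_0\mathcal Q_s$ extends to $\gamma_0=0$, where it equals $s(2w_0w-w_0^2e_0)$.

When $M^R$ has simple spectrum, let $\Pi_\lambda=rl^\top$, with $l\cdot r=1$, be its spectral projections. For a fixed vector $e$, put

$$\mathcal P=\prod_\lambda e^\top\Pi_\lambda\,\gamma_0\mathcal Q_{-\lambda}(\Pi_\lambda e).$$

This expression is rational and symmetric in the eigenvalues. It is therefore rational in the parameters and $(\xi_1,\xi_2)$. At $\gamma_0=0$, its factors are

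$$-\lambda\,(e\cdot r)(l\cdot e)^2\,r_0\,\big(2-(\Pi_\lambda)_{00}\big),$$

where $r_0$ now denotes the zeroth coordinate of $r$. For a suitable $e$, none of these factors vanishes in the following examples, both with $\xi_1=\xi_2=0$.

In the interior case, use Example 1. The eigenvalues are simple and nonzero, every $r_0$ is nonzero, and $(\Pi_\lambda)_{00}\in\{\frac{11}{26},\frac{15}{26},0\}$.

At a bound, take $\rho_{12}=0$ and insurers that are identical except for small $0<k_{12}<k_{21}$. Then

$$M^R=\tfrac12|u^*|_\Sigma^2I+\begin{pmatrix}0&q&q\\0&0&q_1\\0&q_2&0\end{pmatrix},\qquad q>0,\quad 0<q_1<q_2\ \text{small}.$$

The eigenvalues are again simple and nonzero, every $r_0$ is nonzero, and $(\Pi_\lambda)_{00}\in\{0,1\}$.

For generic parameters, $\mathcal P$ is thus defined and nonzero on a dense set of $(\xi_1,\xi_2)$. Since (∗) is open, we may assume both (∗) and $\mathcal P\ne0$. Choose $\xi_S$ so that $-s$ is the eigenvalue in (∗).

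Now return to the original weights, and put $\mathcal K(t,z,w)=\mathcal H(t,z,w)-\mathcal H(t,0,0)$. In suitable linear coordinates $w=(w^b,w')\in\mathbb R\times\mathbb R^2$, we have

$$M(0)=\operatorname{diag}(0,M'),\qquad M'\text{ stable},\qquad \mathcal K^b(0,0,(w^b,0))=(w^b)^2+O(|w^b|^3).$$

**Step 3: a normal form.** We keep the explicit equilibrium on $[\delta,T]$, taking the smallest optimal price if there is a tie. On $[0,\delta]$, put $\tau=\delta-t$ and $g=g^*+v$. We must solve

$$v_\tau=\mathcal K(t,v_y,v_{yy}),\qquad v|_{\tau=0}=0.$$

Time enters only through the weights and the price bounds, which we treat as analytic parameters. By the *centre* we mean $t=0$ and $z=h=w=0$.

Solve $h'=\mathcal K'$ near the centre as $w'=F(t,z,h',w^b)$. At $t=0$, $z=h=0$, we have $F=O((w^b)^2)$, and $\mathcal K^b(t,z,w^b,F)-h^b$ has a double zero in $w^b$.

The Weierstrass preparation and division theorems now give analytic functions $c_0,c_1,F_0,F_1$ of the parameters and $(z,h)$. They vanish at the centre, and $h=\mathcal K(t,z,w)$ holds whenever

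$$\Delta:=c_0-c_1w^b-(w^b)^2=0,\qquad w'=F_0+F_1w^b.\tag{D.2}$$

Set $w^b=0$ in the preparation and division identities. This shows that $c_0=F_0=0$ whenever $z=h=0$, and that at the centre

$$\partial_h(c_0,F_0)=\begin{pmatrix}1&0\\ *&M'^{-1}\end{pmatrix}.$$

For small $\eta>0$, let $\bar h(t,\eta)$ solve $(c_0,F_0)=(\eta,0)$ at $z=0$. Then $\partial_\eta\bar h^b>0$. We seek a solution of the form

$$v=\int_0^\tau\bar h\,d\tau+(\Xi,v'),\qquad \Xi,v'\in\mathcal W.$$

**Step 4: the stable components.** Let $\mathcal B$ be the set of $\Xi\in\mathcal W$ that are 1-periodic in $y$ and satisfy $\|\Xi\|_{\mathcal W}\le\epsilon_0$, where $\epsilon_0\le\frac12$. Consider

$$v'_{yy}=F_0+F_1\Xi_{yy},\tag{D.3}$$

with $F_j$ evaluated at $(t,v_y,v_\tau)$.

The function $F_0$ is the sum of three terms:

- $M'^{-1}v'_\tau+Cv'_y$, with $C$ constant;
- a fixed linear function of $(\Xi_\tau,\Xi_y)$;
- a remainder that vanishes at $(\Xi,v')=0$.

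On balls of radius $O(\epsilon_0)$, the remainder has Lipschitz constant $O(\epsilon_0+\eta+\delta^{1/2})$ in $C^\alpha$.

Apply Lemma 2 with $B_0=M'^{-1}$, $B_1=C_1=0$, $\omega=\Xi_{yy}/\epsilon_0$ and $f_1=\epsilon_0F_1$. For small $\epsilon_0,\eta,\delta$, the contraction principle gives a unique solution of (D.3) in a ball $\|v'\|_{\mathcal W}\le C\epsilon_0$. By uniqueness it is periodic.

Write $c_j[\Xi]$ for the resulting functions $c_j(t,v_y,v_\tau)$. They depend continuously on $\Xi\in\mathcal B$ in the uniform norm. To see this, take a uniformly convergent sequence in $\mathcal B$. Along a subsequence, the first derivatives of $(\Xi,v')$ converge uniformly and the second $y$-derivatives converge weak-*. Equation (D.3) is affine in the latter, so it passes to the limit. Uniqueness identifies the limit.

We have $c_0[0]=\eta$, and $c_1[0]$ is small with $\eta$ and $\delta$. Decrease $\eta$ and $\delta$, and then choose $\epsilon_1\le\epsilon_0/4$, so that

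$$|c_0[\Xi]|\le\epsilon_0^2/64,\qquad |c_1[\Xi]|\le\epsilon_0/8\qquad\text{if }\Xi\in\mathcal B,\ \|\Xi_\tau\|_\alpha\le\epsilon_1.\tag{D.4}$$

**Step 5: convex integration.** Let $y_0$ be the initial value of the index. We construct smooth $\Xi_j\in\mathcal B$ that vanish near $\tau=0$ and on $y=y_0$, with

$$\|\partial_\tau\Xi_j\|_\alpha<\epsilon_1,\qquad \Delta_j:=c_0[\Xi_j]-c_1[\Xi_j]\,\partial_y^2\Xi_j-(\partial_y^2\Xi_j)^2>0.$$

Start from $\Xi_0=0$. Given $\Xi_j$, the bounds (D.4) and $\Delta_j>0$ imply that $|\partial_y^2\Xi_j|$ and $\Delta_j$ are at most $\epsilon_0/4$.

Choose a smooth periodic $A_j$, vanishing near $\tau=0$, with $0\le A_j\le\Delta_j/2$ and $\|A_j\|_2\ge\|\Delta_j\|_2/3$. The $L^2$ norms are taken over one period. For a large integer $N\ge2^j$, put

$$\Xi_{j+1}=\Xi_j-(2\pi N)^{-2}A_j\sin 2\pi N(y-y_0).$$

As $N\to\infty$, the change tends to zero uniformly, and its time derivative tends to zero in $C^\alpha$. Its second $y$-derivative is

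$$\iota_j=A_j\sin2\pi N(y-y_0)+o(1).$$

So $\Xi_{j+1}\in\mathcal B$ for large $N$. Since $|\partial_{w^b}\Delta|\le1$ in the relevant range, Step 4 gives $\Delta_{j+1}\ge\Delta_j/2-o(1)>0$. Increasing $N$, we also arrange that

$$\|\iota_j\|_2\ge\|\Delta_j\|_2/5,\qquad |\langle\iota_j,\iota_i\rangle|\le2^{-j}\quad(i<j).$$

The partial sums of $\sum\iota_j$ are uniformly bounded. Almost orthogonality therefore gives $\sum\|\iota_j\|_2^2<\infty$, and the series converges in $L^2$. In particular $\Delta_j\to0$ in $L^2$.

Hence $\Xi_j$ converges uniformly to some $\Xi\in\mathcal B$. The corresponding $v$ satisfies (D.2) almost everywhere, with $w=v_{yy}$.

By continuity, $c_1^2+4c_0\ge0$ everywhere. On the exceptional null set, define $w^b$ as the larger root of $\Delta$, and define $w'$ by (D.2). Then $v_\tau=\mathcal K(t,v_y,w)$ everywhere, and Lemma 1 supplies the rules of an equilibrium.

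Finally, $\Xi(\cdot,y_0)=0$. So at the initial state,

$$v^b=\int_0^\delta\bar h^b(t,\eta)\,dt.$$

For fixed $\delta$, this is strictly increasing in small $\eta>0$. The value vectors are therefore distinct. ∎

## Appendix E. Proof of Theorem 5

We use two facts from Krylov (1980, Chapter 2).

- If a real Itô process $y$ has bounded coefficients, then $\int\mathbf 1_E(t,y_t)\,d\langle y\rangle_t=0$ for every Lebesgue-null Borel set $E\subset\mathbb R^2$.
- An SDE with bounded Borel coefficients and uniformly positive variance has a weak solution.

Mollify $g$ in $y$ and apply Itô's formula. The mollifications of $h$ and $g_y$ converge boundedly everywhere. Those of $g_{yy}$ converge boundedly to $w$ off a null set. By the first fact, Itô's formula holds for $g$ with $w$ in place of $g_{yy}$. This remains true if a deviation makes $y$ degenerate. Thus

$$dV_m=-\gamma_mV_m\big[(H_m-h_m)\,dt+d\mathcal M_m\big],$$

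where $\mathcal M_m$ is a martingale with bounded volatility.

The exponent in $V_m$ is an Itô process with bounded coefficients. So $V_m$ has moments of all orders, and the stochastic integral is a true martingale.

By Definition 1, $H_m=h_m$ in equilibrium, and $H_m\le h_m$ when player $m$ alone deviates. Since $V_m<0$ and $V_m(T)$ is the terminal utility, the first two assertions follow.

In our constructions, the variance of $y$ is bounded below on the time interval where the rules depend on $y$. The second fact gives a weak solution $y$, driven by a scalar Brownian motion $B$. Let $e$ be the unit volatility direction of $y$ in an orthonormal basis of the noises, and let $B'$ be an independent vector Brownian motion. Then $e\,dB+(I-ee^\top)dB'$ defines the driving noises. The state $x$ is obtained by integration. ∎

## Appendix F. Proof of Corollary 1

Treat $n=1$, with $k=E=0$, together with $n=2$, where $E=E_{12}$ is given by (D.1). Put

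$$S=\mathbf 1^\top\Sigma\mathbf 1,\qquad c=\gamma_1\sigma_1^2(1-k\rho),\qquad Q=Su^2.$$

First suppose that all insurers have the same $w_i=w_1$. Their response satisfies $p-a_1=c-(c-w_1S/n)u$. The reinsurer chooses

$$u=\frac{nc}{2nc+S(\gamma_0-w_0-2w_1)}$$

and earns $ncu/2$. At $w=0$, an insurer's payoff has differential $\frac Q2dw_1-(1-k)u\,dp+E\,du$. On this subspace, therefore,

$$M^R=Q\begin{pmatrix}\frac12&1\\ \beta&\frac12-\frac{1-k}n+2\beta\end{pmatrix},\qquad \beta=\frac{(1-k)u+E/c}n>0.$$

The trace is positive, and the determinant is $Q^2\,\dfrac{n-2(1-k)}{4n}$.

**(a)** For $n=1$, the eigenvalues are $\frac Q2(2u\pm\sqrt{1+4u^2})$, and $e_0$ is not an eigenvector. Adding $\nu^2/(2\gamma_0^2)$ to the eigenvalues proves the claim.

**(b)** For $n=2$ and $k>0$, the block above is stable. In the direction $w=(0,1,-1)$, symmetry leaves the price unchanged to first order. Equation (A.1) gives

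$$du_1=-du_2=\frac{Su}{2\gamma_1\sigma_1^2(1+k\rho)}.$$

The third eigenvalue of $M^R$ is therefore

$$\frac Q2+E\,du_2=\frac Q2\Big[1-\frac{1-u}u\cdot\frac{k(1+k)(1-\rho)}{1+k\rho}\Big].$$

This gives the stability condition.

Under the reverse inequality, nearby matrices $M$ have one negative eigenvalue and none on the imaginary axis. They satisfy (U) whenever $\det(e_0,Me_0,M^2e_0)\ne0$. This determinant is rational in the parameters, so it suffices to find one market where it is nonzero.

Write $M=M^\circ+(0,q)(\nabla_wp)^\top$, where $q$ is the price derivative of the insurers' payoffs. The vector $e_0$ is an eigenvector of $M^\circ$. So the determinant is nonzero if $\partial_{w_0}p\ne0$ and $q$ is cyclic for the insurers' block of $M^\circ$.

Take $\rho_{12}=0$ and $k_{21}=0<k_{12}$. Then $\partial_{w_0}p<0$. The insurers' block is a multiple of the identity plus a nonzero upper right entry, and $q_2=-u_2^*\ne0$. Hence $q$ is cyclic. ∎
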